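# The Sample Complexity of Conditional Independence Testing with Auxiliary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of conditional independence (CI) of $X$ and $Y$ given $Z$ often have access to many auxiliary observations of $(X,Z)$ in which $Y$ is missing. Existing analyses give sufficient conditions under which such data make a particular test valid. They do not determine how many labeled observations the data can save. We answer this question for discrete distributions. For all alphabet sizes and every sufficiently small separation in total variation, we characterize, up to absolute constants, the pairs of labeled and auxiliary sample sizes for which testing is possible. The optimal test uses a residual statistic with data-dependent weights, and it tolerates an unknown covariate shift in the auxiliary data. Without auxiliary data, our lower bound shows that the tester of Canonne, Diakonikolas, Kane and Stewart (STOC 2018) is sample-optimal for all alphabet sizes, which they left open. With unlimited auxiliary data, we obtain the sample complexity of model-X testing. We also determine how much auxiliary data is needed to reach that rate.

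## 1 Introduction

Many questions in causal discovery, variable selection and fairness reduce to conditional independence (CI). Let $(X,Y,Z)$ have an unknown distribution $P$ on $[a]\times[b]\times[k]$, where $a,b\ge2$. Let $\mathcal C$ be the set of distributions under which $X\perp Y\mid Z$. We study the hypotheses
$$
H_0: P\in\mathcal C\qquad\text{versus}\qquad H_1: d_{\rm TV}(P,\mathcal C)\ge\varepsilon. \tag{1}
$$

Canonne et al. (2018) gave the first sublinear tester for (1). When $a\ge b$, it uses a number of samples of order
$$
n_{\rm sup}:=\max\Big\{\min\Big\{\frac{k^{7/8}(ab)^{1/4}}{\varepsilon},\frac{k^{6/7}(ab)^{2/7}}{\varepsilon^{8/7}}\Big\},\ \frac{k^{3/4}(ab)^{1/2}}{\varepsilon},\ \frac{(ka)^{2/3}b^{1/3}}{\varepsilon^{4/3}},\ \frac{(kab)^{1/2}}{\varepsilon^2}\Big\}. \tag{2}
$$
They proved matching lower bounds for binary $X$ and $Y$, and for $a=b=k$ with constant $\varepsilon$. The case $k=1$ is independence testing, which was settled by Diakonikolas and Kane (2016). Whether (2) is optimal in general was left open.

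A second line of work uses extra information about $(X,Z)$. The conditional randomization test (Candès et al., 2018) is exactly valid in the *model-X* setting, where the law of the covariates is known. In practice this law is learned from unlabeled or external data (Berrett et al., 2020; Yang et al., 2026; Zhang et al., 2026). The resulting guarantees require an accurate estimate of the law of $X$ given $Z$, but a test need not be built on such an estimate. This leaves a basic question: *given $n$ labeled triples and $m$ auxiliary pairs $(X,Z)$, when can any test solve (1)?*

We give a complete answer. For $m\ge n$, define the effective alphabet sizes
$$
a_m:=\min\{a,\max\{1,m/k\}\},\qquad b_n:=\min\{b,\max\{1,n/k\}\},
$$
and set
$$
\Psi_1:=\frac{ab\sqrt k}{\varepsilon^2\,n\sqrt{a_mb_n}},\qquad
\Psi_2:=\frac{ab\,k^3\sqrt{\min\{k,m\}}}{\varepsilon^4\,n\,m^3},\qquad
\Psi(n,m):=\max\{\Psi_1,\Psi_2\}. \tag{3}
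$$
Up to absolute constants, testing is possible if and only if $\Psi(n,m)\lesssim1$. The contributions are the following.

1. We give a polynomial-time **weighted residual test** that succeeds when $\Psi$ is small. It also works when the auxiliary data have a different, unknown marginal of $Z$ that covers the target marginal.
2. We prove a **matching lower bound** for all $a,b,k,n,m$ and all $\varepsilon$ below an absolute constant. Taking $m=n$ shows that (2) is optimal for all alphabet sizes.
3. We determine the **model-X sample complexity** and the amount of auxiliary data needed to attain it. For binary $X$ and $Y$, the rate is $\sqrt k/\varepsilon^2$, and it is attained exactly when $m\gtrsim k\varepsilon^{-2/3}$.

## 2 Preliminary

### 2.1 Testing with auxiliary samples

An *$(n,m)$-tester* receives $n$ i.i.d. triples from $P$ and, independently, $m$ i.i.d. pairs from $P_{XZ}$. It knows $a,b,k,\varepsilon$, and must err with probability at most $1/3$ under each hypothesis in (1). A *model-X tester* receives $n$ triples and knows $P_{XZ}$ exactly.

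We assume $m\ge n$. This loses only a factor of two. For $m<n$, an $(n,m)$-tester gives an $(n,n)$-tester. In turn, an $(n,n)$-tester gives a $(2n,0)$-tester, by discarding half of the labels.

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants. Constants without a subscript may change from line to line.

### 2.2 Distance to conditional independence

We call a value $z$ a *cell*, and use a dot for summation over an index. Define
$$
w_z:=P_{\cdot\cdot z},\qquad p(x\mid z):=P_{x\cdot z}/w_z,\qquad Q_{xyz}:=p(x\mid z)P_{\cdot yz},\qquad \delta:=P-Q.
$$
If $w_z=0$, the distribution $p(\cdot\mid z)$ is arbitrary. The following standard comparison is used by Canonne et al. (2018). We include its proof in Appendix C.1.

**Lemma 1.** $\;2\,d_{\rm TV}(P,\mathcal C)\le\|\delta\|_1\le8\,d_{\rm TV}(P,\mathcal C)$.

### 2.3 Weighted residual statistics

For the upper bound, we allow the auxiliary pairs to have law $r_{xz}=w'_z\,p(x\mid z)$, where $w'$ may differ from $w$. A *batch of rate $t$* is a sample of size $\mathrm{Poi}(t)$. The counts in a batch are independent Poisson variables. All batches below are independent.

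For $h=1,2$, let $N^h_{xyz}$ be the counts in a labeled batch of rate $n$. Let $M^h_{xz}$ be the counts in an auxiliary batch of rate $m$. The residuals
$$
R^h_{xyz}:=\frac1n\big(N^h_{xyz}M^h_{\cdot z}-N^h_{\cdot yz}M^h_{xz}\big) \tag{4}
$$
have mean $mw'_z\delta_{xyz}$. Thus they are centered under $H_0$, however poorly $p(x\mid z)$ can be estimated.

Put $m_1:=\min\{m,k\}$, $m_2:=\min\{m,ka\}$ and $n_1:=\min\{n,kb\}$. Three more auxiliary batches and one more labeled batch give
$$
G_z\sim1+\mathrm{Poi}(mw'_z),\quad F_z\sim1+\mathrm{Poi}(m_1w'_z),\quad U_{xz}\sim\mathrm{Poi}(m_2r_{xz}),\quad V_{yz}\sim\mathrm{Poi}(n_1P_{\cdot yz}).
$$
Writing $e=(x,y,z)$, define two systems of weights and two statistics:
$$
\widehat\nu^{(1)}_e:=\frac{F_z}{(F_z+U_{xz})(F_z+V_{yz})},\qquad
\widehat\nu^{(2)}_e:=\frac1{G_z},\qquad
T_j:=\sum_e\frac{\widehat\nu^{(j)}_e}{G_z^2}\,R^1_eR^2_e. \tag{5}
$$
The statistic $T_1$ detects dependence in cells that are expected to contain at least one auxiliary observation. The statistic $T_2$ handles the remaining cells.

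## 3 Theoretical results

Theorem 1 gives the upper bound and Theorem 2 the matching lower bound. Corollaries 1–3 specialize them to testing without auxiliary data, model-X testing, and binary variables. The full test is stated in Appendix B.

The proofs are in Appendix C. We bound the covariance of the residuals in C.2, analyze a general weighted statistic in C.3, and prove Theorem 1 in C.4. The lower bounds for $\Psi_1$ and $\Psi_2$ are proved in C.5 and C.6 and combined in C.7. The corollaries are derived in C.8.

### 3.1 The weighted residual test

**Assumption 1 (Overlap).** The auxiliary pairs have law $r_{xz}=w'_zp(x\mid z)$, where $w'$ is an unknown distribution on $[k]$. There is a known $\Lambda\ge1$ with $w_z\le\Lambda w'_z$ for all $z$.

The model of Section 2.1 is the case $\Lambda=1$. The inequality is one half of the overlap condition that Yang et al. (2026) impose on a weighted mixture of source domains.

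**Theorem 1 (Upper bound).** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le1$ and $m\ge n$, and suppose that Assumption 1 holds. If $\Lambda^4\Psi(n,m)\le c_0$, then Algorithm 1 solves (1) with error probability at most $1/3$. It uses at most $n$ triples and $m$ auxiliary pairs, and $O(m+kab)$ arithmetic operations.*

**Remark 1.** The weights $\widehat\nu^{(1)}$ discount frequent symbols. In a cell of mass $1/k$, the data identify values of $X$ with conditional probability well above $1/a_m$, and values of $Y$ with conditional probability well above $1/b_n$. This explains the factor $\sqrt{a_mb_n}$ in $\Psi_1$. In a sparse cell, (5) needs two labeled and two auxiliary observations to register a signal, which leads to $\Psi_2$.

### 3.2 A matching lower bound

**Theorem 2 (Lower bound).** *There is an absolute constant $C_*$ such that the following hold for all $a,b\ge2$, $k\ge1$ and $0<\varepsilon\le2^{-14}$.*

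1. *If $m\ge n$ and an $(n,m)$-tester exists, then $\Psi(n,m)\le C_*$.*
2. *If a model-X tester with $n$ triples exists, then $\Psi_1\le C_*$, where $a_m$ is replaced by $a$.*

**Remark 2.** The proof has two new constructions. The first draws the conditional marginals from a mixture of a uniform and a Dirichlet distribution. Under this prior, any repeated symbol can be explained by an uneven marginal. This one construction gives the last three terms of (2). The second construction arranges that the likelihoods of a light cell differ by a mixed second difference. This difference vanishes unless the cell contains an $X$-collision and a disjoint $Y$-collision. It gives the first term of (2), including its dependence on $ab$.

### 3.3 Consequences

In this subsection $\varepsilon\le2^{-14}$.

**Corollary 1 (No auxiliary data).** *For all $a\ge b\ge2$ and $k\ge1$, the sample complexity of (1) is $\Theta(n_{\rm sup})$.*

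**Corollary 2 (Model-X testing).** *The model-X sample complexity is $\Theta(n_*)$, where*
$$
n_*:=\max\Big\{\frac{\sqrt{kab}}{\varepsilon^2},\ \min\Big\{\frac{b\sqrt{ka}}{\varepsilon^2},\ \frac{(kb)^{2/3}a^{1/3}}{\varepsilon^{4/3}}\Big\}\Big\}.
$$
*Among sample sizes with $m\ge n$, testing with $n=O(n_*)$ is possible if and only if $m=\Omega(\max\{n_*,m_*\})$, where*
$$
m_*:=k\max\big\{a,\ (a\,b_{n_*})^{1/6}\varepsilon^{-2/3}\big\}.
$$

**Corollary 3 (Binary variables).** *For $a=b=2$ and $m\ge n$, testing is possible if and only if, up to absolute constants,*
$$
n\gtrsim\frac{\sqrt k}{\varepsilon^2}+\frac{k^3\sqrt{\min\{k,m\}}}{m^3\varepsilon^4}.
$$

Two examples with constant $\varepsilon$ illustrate the trade-off.

| Alphabets | No auxiliary data | Intermediate range | Model-X |
|---|---|---|---|
| $a=b=2$ | $n\asymp k^{6/7}$ | $n\asymp k^3/m^{5/2}$ for $k^{6/7}\le m\le k$ | $n\asymp k^{1/2}$ |
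| $a=b=k$ | $n\asymp k^{7/4}$ | $n\asymp k^{7/3}/m^{1/3}$ for $k^{7/4}\le m\le k^2$ | $n\asymp k^{5/3}$ |

For binary variables and uniform $Z$, a sample of size $k\varepsilon^{-2/3}$ estimates $p(x\mid z)$ only to accuracy of order $\varepsilon^{1/3}$. For large $k$, the model-X rate is therefore reached while the estimation error is still much larger than the dependence being tested.

## 4 Conclusion

We characterized the labeled and auxiliary sample sizes needed for CI testing on finite alphabets. The two endpoints of the trade-off are the optimal sample complexity without auxiliary data and the optimal model-X sample complexity. The results concern constant error probability, and we did not optimize the constants or the dependence on $\Lambda$. It remains open to find the trade-off when the auxiliary data have a different law of $X$ given $Z$, or when auxiliary pairs $(Y,Z)$ are also available.

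## Appendix A. Related work

### A.1 Distribution testing

Independence testing was studied by Batu et al. (2001) and Acharya et al. (2015), and its sample complexity was settled by Diakonikolas and Kane (2016). Bhattacharya and Valiant (2015) and Diakonikolas and Kane (2016) determined the trade-off for closeness testing with unequal sample sizes. For $k=1$ and $b=2$, our condition has the same form as theirs.

The closest work is Canonne et al. (2018). The upper bound in Corollary 1 is theirs, as is the idea of estimating squared dependence by a degree-four statistic in each cell. Our weights are a version of the flattening technique of Diakonikolas and Kane (2016). In contrast to these works, (5) couples labeled and auxiliary counts and flattens the two alphabets at different resolutions.

Our lower bounds use random sign perturbations (Paninski, 2008). They also use low-order moment matching, with heavy elements serving as noise (Valiant, 2011; Diakonikolas and Kane, 2016; Canonne et al., 2018). To our knowledge, the two constructions described in Remark 2 and the resulting bounds for general alphabets are new.

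Kim et al. (2024) develop permutation-calibrated versions of the discrete CI tests. Seyfried et al. (2025) measure separation by conditional mutual information. For continuous $Z$, some structural assumption is necessary (Shah and Peters, 2020), and Neykov et al. (2021) obtain minimax rates under smoothness.

### A.2 CI testing with auxiliary data

Berrett et al. (2020) bound the excess Type I error of conditional randomization in terms of the error of the estimated conditional law. Zhang et al. (2026) and Yang et al. (2026) reduce this error using external domains. Niu et al. (2024) relate model-X tests to doubly robust tests, and Katsevich and Ramdas (2022) study power when the covariate law is known. In comparison, our results concern all tests and both types of error, with both sample sizes finite.

## Appendix B. Algorithm

**Algorithm 1 (Weighted residual test).**

*Input:* $n$ triples, $m$ auxiliary pairs, and $a,b,k,\varepsilon,\Lambda$.

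1. Replace $(n,m)$ by $(n/800,\,m/800)$.
2. Form the three labeled and five auxiliary batches of Section 2.3 from disjoint parts of the data. If the data run out, accept $H_0$.
3. Compute $T_1,T_2$ from (5), and set
$$
\theta_1:=\frac{\varepsilon^2}{128\,kab},\qquad \theta_2:=\frac{m^2\varepsilon^4}{128\,\Lambda^2k^3ab}.
$$
4. Reject $H_0$ if and only if $T_j>\theta_j/(200C_0)$ for some $j\in\{1,2\}$. Here $C_0$ is the absolute constant in (7).

## Appendix C. Proof of Theorems

### C.1 Proof of Lemma 1

The first inequality holds because $Q\in\mathcal C$. For the second, take any $W=W_{XZ}W_{Y|Z}\in\mathcal C$. Since $Q=P_{XZ}P_{Y|Z}$,
$$
\begin{aligned}
\|Q-W\|_1&\le\|P_{YZ}-P_ZW_{Y|Z}\|_1+\|P_{XZ}-W_{XZ}\|_1\\
&\le\|P_{YZ}-W_{YZ}\|_1+\|P_Z-W_Z\|_1+\|P_{XZ}-W_{XZ}\|_1\le3\|P-W\|_1.
\end{aligned}
$$
Hence $\|\delta\|_1\le4\|P-W\|_1=8\,d_{\rm TV}(P,W)$. ∎

### C.2 Moments of the weights and residuals

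In C.2 and C.3, $n\le m$ are the Poisson rates of Section 2.3. Put
$$
g_z:=1+mw'_z,\qquad f_z:=1+m_1w'_z,\qquad \lambda_z:=mw'_z/g_z\in[0,1).
$$
The deterministic counterparts of the weights are
$$
\nu^{(1)}_e:=\frac{f_z}{(f_z+m_2r_{xz})(f_z+n_1P_{\cdot yz})},\qquad \nu^{(2)}_e:=\frac1{g_z}.
$$
Both lie in $(0,1]$. With $\overline R^h_e:=R^h_e/g_z$ and $\omega^{(j)}_e:=\widehat\nu^{(j)}_eg_z^2/G_z^2$, we have
$$
T_j=\sum_e\omega^{(j)}_e\,\overline R^1_e\,\overline R^2_e. \tag{6}
$$

**Lemma 2 (Accuracy of the weights).** *There is an absolute constant $C_0\ge1$ such that, for all $e$ and $j$,*
$$
\mathbb E\big[(\omega^{(j)}_e)^2\big]\le C_0(\nu^{(j)}_e)^2,\qquad \mathbb E\big[1/\omega^{(j)}_e\big]\le C_0/\nu^{(j)}_e. \tag{7}
$$

*Proof.* Let $W\sim\mathrm{Poi}(t)$. We claim that every integer moment of $(1+W)/(1+t)$ is bounded uniformly in $t$. For $i\ge1$, the moment $\mathbb E(1+W)^i$ is a polynomial of degree $i$ in $t$. For negative powers,
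$$
\mathbb E(1+W)^{-i}\le i!\,\mathbb E\frac1{(W+1)\cdots(W+i)}\le i!\,\min\{1,t^{-i}\}.
$$
This proves the claim.

Each of $F_z$, $F_z+U_{xz}$, $F_z+V_{yz}$ and $G_z$ is one plus a Poisson variable. Therefore $\omega^{(j)}_e/\nu^{(j)}_e$ is a product of at most five factors of the form $((1+W)/(1+t))^{\pm1}$. Hölder's inequality gives (7). ∎

**Lemma 3 (Mean and covariance of the residuals).** *The vector $\overline R^h$ has mean $\mu_e=\lambda_z\delta_e$. Its covariance satisfies $\Sigma\preceq\mathrm{diag}(d_e)$, where*
$$
d_e:=4\Lambda\lambda_z(P_e+Q_e)/n.
$$

*Proof.* The mean follows from (4). Different cells are independent, so fix $z$ and omit it from the notation.

Let $N_s,M_t$ be independent Poisson variables with means $u_s,v_t$. For any kernel $K$,
$$
\begin{aligned}
\mathrm{Var}\Big(\sum_{s,t}K_{st}N_sM_t\Big)
&=\sum_su_s\Big(\sum_tK_{st}v_t\Big)^2+\sum_tv_t\Big(\sum_sK_{st}u_s\Big)^2+\sum_{s,t}u_sv_tK_{st}^2\\
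&\le\Big(1+\sum_su_s+\sum_tv_t\Big)\sum_{s,t}u_sv_tK_{st}^2,
\end{aligned}
$$
by the Cauchy–Schwarz inequality.

For any array $\varphi$, the sum $n\sum_{x,y}\varphi_{xy}R^h_{xy}$ has this form, with $s=(x,y)$, $t=x'$ and $K_{st}=\varphi_{xy}-\varphi_{x'y}$. The prefactor is $1+nw+mw'\le2\Lambda g$. Also,
$$
\sum_{s,t}u_sv_tK_{st}^2\le2nm\sum_{x,y,x'}P_{xy}r_{x'}(\varphi_{xy}^2+\varphi_{x'y}^2)=2nmw'\sum_{x,y}(P_{xy}+Q_{xy})\varphi_{xy}^2.
$$
Multiplying the two bounds and dividing by $n^2g^2$ proves the lemma. ∎

### C.3 Analysis of one weighted statistic

Fix $j$ and omit it from the notation. Define the deterministic signal $\overline S:=\sum_e\nu_e\mu_e^2$.

**Lemma 4.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose that $H,\theta>0$ satisfy*
$$
\sum_e\nu_e^2Q_e^2\le H^2,\qquad \frac{\Lambda H}{n\theta}\le\frac1{C_1},\qquad \frac{\Lambda^2}{n^2\theta}\le\frac1{C_1}. \tag{8}
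$$
*Then the event $\{T>\theta/(200C_0)\}$ has probability at most $0.05$ if $\delta=0$, and at least $0.95$ if $\overline S\ge\theta$.*

*Proof.* Condition on the weights and put $\Omega:=\mathrm{diag}(\omega_e)$. By (6), the conditional mean of $T$ is $S:=\sum_e\omega_e\mu_e^2$, and
$$
\mathrm{Var}(T\mid\omega)=\mathrm{tr}(\Omega\Sigma\Omega\Sigma)+2\mu^\top\Omega\Sigma\Omega\mu.
$$
Let $\mathcal V:=\sum_e\omega_e^2d_e^2$. By Lemma 3, the matrix $\Omega^{1/2}\Sigma\Omega^{1/2}$ lies between $0$ and $\mathrm{diag}(\omega_ed_e)$ in the semidefinite order. Its Frobenius and operator norms are therefore at most $\sqrt{\mathcal V}$. This gives
$$
\mathrm{Var}(T\mid\omega)\le\mathcal V+2\sqrt{\mathcal V}\,S. \tag{9}
$$
Using (7), the identity $P+Q=2Q+\delta$, and $\nu_e,\lambda_z\le1$, we obtain
$$
\mathbb E\mathcal V\le C_0\frac{\Lambda^2}{n^2}\big(128H^2+32\overline S\big). \tag{10}
$$

If $\delta=0$, then $\mathbb ET^2\le\mathbb E\mathcal V\le128C_0\theta^2/C_1^2$. The first claim follows from Chebyshev's inequality when $C_1$ is large.

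Now suppose $\overline S\ge\theta$. By the Cauchy–Schwarz inequality,
$$
\overline S^2\le S\sum_e\nu_e^2\mu_e^2/\omega_e.
$$
The last sum has expectation at most $C_0\overline S$ by (7). Hence $S\ge\overline S/(100C_0)$ with probability at least $0.99$.

By (8) and (10), $\mathbb E\mathcal V\le160C_0\overline S^2/C_1$. Hence $\mathcal V\le16000C_0\overline S^2/C_1$ with probability at least $0.99$.

On the intersection of these two events, the threshold is at most $S/2$ and $\mathcal V\le CS^2/C_1$. By (9), the conditional probability that $T\le S/2$ is then at most $0.03$ when $C_1$ is large. ∎

### C.4 Proof of Theorem 1

By Markov's inequality, the data run out with probability at most $(3+5)/800=0.01$. Step 1 of the algorithm increases $\Psi$ by a factor of at most $800^4$. It therefore suffices to analyze the Poisson model with $\Lambda^4\Psi$ below a small absolute constant.

**Noise levels.** For the first weights, fix a cell with $w'>0$ and use $Q_{xy}=r_xP_{\cdot y}/w'$. Then
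$$
\begin{aligned}
\sum_{x,y}(\nu^{(1)}_{xy}Q_{xy})^2
&=\frac{f^2}{w'^2}\sum_x\frac{r_x^2}{(f+m_2r_x)^2}\sum_y\frac{P_{\cdot y}^2}{(f+n_1P_{\cdot y})^2}\\
&\le\frac{f^2}{w'^2}\cdot\frac{w'}{fm_2}\cdot\min\Big\{\frac w{fn_1},\frac{w^2}{f^2}\Big\}
\le\frac{\Lambda^2}{m_2}\min\Big\{\frac1{n_1},w'\Big\}.
\end{aligned}
$$
Cells with $w'=0$ contribute nothing. Summing over cells and using $\min\{k/n_1,1\}=1/b_n$, we may take $H_1=\Lambda/\sqrt{m_2b_n}$ in (8).

For the second weights,
$$
\sum_e(\nu^{(2)}_eQ_e)^2\le\sum_z\frac{w_z^2}{g_z^2}\le\Lambda^2\sum_z\min\Big\{\frac1{m^2},\frac{w'_z}m\Big\}\le\frac{\Lambda^2m_1}{m^2}.
$$
So we may take $H_2=\Lambda\sqrt{m_1}/m$.

**Signal levels.** Suppose $d_{\rm TV}(P,\mathcal C)\ge\varepsilon$, so that $\|\delta\|_1\ge2\varepsilon$. Since $\sum_{x,y}|\delta_{xyz}|\le2w_z$, the cells with $w_z<\varepsilon/(2k)$ contribute at most $\varepsilon$ to $\|\delta\|_1$. Hence one of the following cases occurs.

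*Case 1: the cells with $mw'_z\ge1$ contribute at least $\varepsilon/2$.* In these cells $\lambda_z\ge1/2$. Since $m_2\le am_1$, we have $m_2w'_z\le af_z$ in every cell. Therefore
$$
\sum_e\frac1{\nu^{(1)}_e}=\sum_z\frac{(af_z+m_2w'_z)(bf_z+n_1w_z)}{f_z}\le2a\big(b(k+m_1)+n_1\big)\le6kab.
$$
The Cauchy–Schwarz inequality gives $\overline S_1\ge\frac14(\varepsilon/2)^2/(6kab)\ge\theta_1$.

*Case 2: the cells with $mw'_z<1$ and $w_z\ge\varepsilon/(2k)$ contribute at least $\varepsilon/2$.* In these cells $\nu^{(2)}_e\ge1/2$ and $\lambda_z\ge m\varepsilon/(4\Lambda k)$. Thus
$$
\overline S_2\ge\frac12\Big(\frac{m\varepsilon}{4\Lambda k}\Big)^2\frac{(\varepsilon/2)^2}{kab}=\theta_2.
$$

**Verifying (8).** We have
$$
\frac{\Lambda H_1}{n\theta_1}=\frac{128\Lambda^2kab}{\varepsilon^2n\sqrt{m_2b_n}}\le128\Lambda^2\Psi,\qquad
\frac{\Lambda H_2}{n\theta_2}=128\Lambda^4\Psi_2.
$$
For the inequality, if $m\ge k$ then $m_2=ka_m$, and the fraction equals $128\Lambda^2\Psi_1$. If $m<k$, then $m_2=m$ and $b_n=1$, and it is at most $128\Lambda^2\Psi_2$.

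Next, $a_mb_n\le ab$ implies
$$
\Psi_1^2\ge\frac{kab}{n^2\varepsilon^4}. \tag{11}
$$
Hence $\Lambda^2/(n^2\theta_1)\le128\Lambda^2\Psi^2$. Finally,
$$
\frac{\Lambda^2}{n^2\theta_2}=128\Lambda^4\frac{k^3ab}{n^2m^2\varepsilon^4}\le128\Lambda^4\Psi^2.
$$
For $m\ge k$ this follows from (11). For $m<k$ it follows from $\Psi_2^2=k^6a^2b^2/(\varepsilon^8n^2m^5)$.

Thus (8) holds for both statistics when $c_0$ is small. By Lemma 4, Algorithm 1 has Type I error at most $0.11$ and Type II error at most $0.06$. The operation count follows from (4) and (5). ∎

### C.5 Lower bound from hidden marginals

In C.5 and C.6, put $A:=\lfloor a/2\rfloor\ge a/3$ and $B:=\lfloor b/2\rfloor\ge b/3$. Leaving at most one symbol of each alphabet unused, write
$$
X=(u,s)\in[A]\times\{\pm1\},\qquad Y=(v,t)\in[B]\times\{\pm1\}.
$$
We call $u,v$ *indices* and $s,t$ *signs*.

**Proposition 1.** *Let $\varepsilon\le1/32$. If an $(n,m)$-tester exists, then $\Psi_1\le C$. For a model-X tester, the same holds with $a_m=a$.*

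**The priors.** Let $\gamma:=\min\{A,\max\{1,m/k\}\}$. Define a random distribution $p$ on $[A]$ as follows. If $\gamma=A$, let $p$ be uniform. Otherwise, let
$$
p_u:=\frac1{2A}+\frac{\pi_u}2,\qquad \pi\sim\mathrm{Dirichlet}(\gamma/A,\ldots,\gamma/A).
$$
Define $q$ on $[B]$ in the same way, using $\gamma':=\min\{B,\max\{1,n/k\}\}$.

Let $Z$ be uniform on $[k]$. In each cell, independently draw $p$, $q$ and uniform signs $(\xi_{uv})$. Put $\eta:=32\varepsilon\le1$. The conditional probability of $(u,s,v,t)$ is
$$
\frac{p_uq_v}4\quad\text{under the null prior},\qquad
\frac{p_uq_v}4+\frac{\eta\,\xi_{uv}\,st}{16AB}\quad\text{under the alternative prior}.
$$
The latter is nonnegative because $p_uq_v\ge1/(4AB)$. The perturbation changes neither conditional marginal, so $\|\delta\|_1=\eta/4=8\varepsilon$. By Lemma 1, every alternative is at distance at least $\varepsilon$ from $\mathcal C$.

**The likelihood ratio.** Condition on all observed values of $Z$. Their law is the same under both priors, and the cells are now independent. Fix a cell with $D$ observations, and number them so that the first $N$ are the labeled ones.

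The indices $(u_i)_{i\le D}$ and $(v_i)_{i\le N}$ have the same law under both priors. Their likelihood is $\prod_{i\le D}p_{u_i}\prod_{i\le N}q_{v_i}$. Given the indices, $p$, $q$ and $\xi$ are therefore independent, and $\xi$ is still uniform.

Under the null prior, the observed signs are independent and uniform. Under the alternative prior, given the indices and $(p,q,\xi)$, their density relative to the uniform law is
$$
\prod_{i\le N}\big(1+\eta\,\xi_{u_iv_i}\,\zeta_{u_i}\zeta'_{v_i}\,s_it_i\big),\qquad
\zeta_u:=\frac1{2Ap_u},\quad \zeta'_v:=\frac1{2Bq_v}.
$$
Call $I\subseteq[N]$ *even* if every pair $(u,v)$ occurs an even number of times among $(u_i,v_i)_{i\in I}$. Define
$$
\Phi_I:=\mathbb E\Big[\prod_{i\in I}\zeta_{u_i}\,\Big|\,u_1,\ldots,u_D\Big],\qquad
\Phi'_I:=\mathbb E\Big[\prod_{i\in I}\zeta'_{v_i}\,\Big|\,v_1,\ldots,v_N\Big].
$$
Expanding the product and averaging over the parameters, the likelihood ratio of the cell is
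$$
L=\sum_{I\text{ even}}\eta^{|I|}\,\Phi_I\Phi'_I\prod_{i\in I}s_it_i. \tag{12}
$$

Set $\rho:=1$ if $\gamma=A$, and $\rho:=(\gamma+D)^2/(A\gamma)$ otherwise. Define $\rho'$ in the same way from $(\gamma',N,B)$.

**Lemma 5 (Posterior bound).** *If $I$ is even, then $\Phi_I\le\rho^{|I|/2}$ and $\Phi'_I\le(\rho')^{|I|/2}$.*

*Proof.* By symmetry, it suffices to bound $\Phi_I$. If $\gamma=A$, use $\zeta_u\le1$. Otherwise, Bayes' rule and $p_u\ge\pi_u/2$ give
$$
\Phi_I=(2A)^{-|I|}\,\frac{\mathbb E\prod_{i\notin I}p_{u_i}}{\mathbb E\prod_{i\le D}p_{u_i}}
\le\frac{A^{-|I|}}{\widetilde{\mathbb E}\prod_{i\in I}\pi_{u_i}}. \tag{13}
$$
Here the indices are held fixed, $\mathbb E$ averages over the prior, and $\widetilde{\mathbb E}$ averages over the posterior given only $(u_i)_{i\notin I}$.

Expanding $\prod_{i\notin I}(1/(2A)+\pi_{u_i}/2)$ shows that this posterior is a mixture of Dirichlet laws. Their parameters are $(\gamma/A+l_u)_u$, where the $l_u$ are nonnegative integers with $\sum_ul_u\le D-|I|$.

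Let $j_u$ be the multiplicity of $u$ in $(u_i)_{i\in I}$, and write $(x)_j:=x(x+1)\cdots(x+j-1)$. Under each mixture component, the mean of $\prod_{i\in I}\pi_{u_i}$ is
$$
\frac{\prod_u(\gamma/A+l_u)_{j_u}}{(\gamma+\sum_ul_u)_{|I|}}
\ge\frac{(\gamma/A)^{\#\{u:\,j_u>0\}}}{(\gamma+D)^{|I|}}
\ge\frac{(\gamma/A)^{|I|/2}}{(\gamma+D)^{|I|}}.
$$
The last step uses $\gamma\le A$ and the fact that every positive $j_u$ is at least $2$. Substituting in (13) proves the lemma. ∎

**Proof of Proposition 1.** The sign products in (12) are orthonormal under the null prior. Applying Lemma 5 to one of the two factors $\Phi_I\Phi'_I$ gives
$$
\mathbb E_0L^2\le\sum_{I\subseteq[N]}\eta^{2|I|}(\rho\rho')^{|I|/2}\,\mathbb E\big[\mathbf 1\{I\text{ even}\}\,\Phi_I\Phi'_I\big].
$$
Only sets of even size $|I|=2j$ contribute. By the tower property, the last expectation equals
$$
\mathbb E\Big[\mathbf 1\{I\text{ even}\}\prod_{i\in I}\zeta_{u_i}\zeta'_{v_i}\Big].
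$$
Since $p_uq_v\zeta_u\zeta'_v=1/(4AB)$, this is $(4AB)^{-2j}$ times the number of even sequences in $([A]\times[B])^{2j}$. That number is at most $(2j-1)!!\,(AB)^j$, as one sees by pairing equal entries. Moreover,
$$
\binom N{2j}(2j-1)!!\le\frac1{j!}\Big(\frac{N(N-1)}2\Big)^j.
$$
Summing over $j$, the Kullback–Leibler divergence in this cell is at most
$$
\log\mathbb E_0L^2\le\frac{\eta^4\rho\rho'\,N(N-1)}{32AB}. \tag{14}
$$

It remains to average over the values of $Z$. The factor $N(N-1)$ counts ordered pairs of labeled observations in the cell. Given one such pair, $D-2$ and $N-2$ are binomial with means at most $2m/k$ and $n/k$.

If $\gamma<A$, then $\gamma=\max\{1,m/k\}$, so the conditional fourth moment of $\gamma+D$ is at most $C\gamma^4$. Hence the conditional second moment of $\rho$ is at most $C(\gamma/A)^2$. This bound also holds when $\gamma=A$, and the analogous bound holds for $\rho'$. By the Cauchy–Schwarz inequality,
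$$
\mathbb E\big[\rho\rho'N(N-1)\big]\le C\,\frac{n^2}{k^2}\,\frac{\gamma\gamma'}{AB}.
$$

Sum (14) over the cells, and use $\gamma\le a_m$ and $\gamma'\le b_n$. The divergence between the two laws of the full data is at most
$$
C\,\frac{\varepsilon^4n^2a_mb_n}{k\,a^2b^2}=\frac C{\Psi_1^2}.
$$
A tester forces their total variation distance to be at least $1/3$. Pinsker's inequality then gives $\Psi_1\le C$.

For the model-X statement, take $\gamma=A$. Then $P_{XZ}$ is the same fixed distribution under both priors, so knowing it gives no information. ∎

### C.6 Lower bound from sparse cells

Put $\bar n:=200n$, $\bar m:=200m$, $w_0:=2^{14}\varepsilon/k$ and $\kappa:=\bar mw_0$.

**Proposition 2.** *There is an absolute constant $k_0$ with the following property. Suppose that $k\ge k_0$, $\varepsilon\le2^{-14}$ and $\kappa\le1/8$. If an $(n,m)$-tester exists, then $\Psi_2\le C$.*

*Proof.* **The priors.** We construct a random measure $\mathfrak m$ and let $P$ be its normalization. All densities within a cell are relative to the uniform law on the $4AB$ values $(u,s,v,t)$.

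Cell $k$ has mass $1$ and density $1$. Each other cell is independently *heavy* with probability $\varpi:=\min\{k,m\}/(2k)$, and *light* otherwise.

Under both priors, a heavy cell has mass $1/\bar m$ and the product density
$$
\Big(\frac12+\frac A2\mathbf 1\{u=u_*\}\Big)\Big(\frac12+\frac B2\mathbf 1\{v=v_*\}\Big),
$$
where $u_*$ and $v_*$ are independent and uniform.

A light cell has mass $w_0$ and density
$$
1+\alpha\,\sigma_us+\beta\,\tau_vt,
$$
where all $\sigma_u,\tau_v$ are independent uniform signs. The pair $(\alpha,\beta)$ is uniform on
$$
\{(\tfrac12,0),(0,\tfrac12)\}\ \text{ under the null prior},\qquad
\{(\tfrac12,\tfrac12),(0,0)\}\ \text{ under the alternative prior}.
$$
All these choices are independent across cells. Under the null prior, $P\in\mathcal C$.

**Separation.** The light cells have total mass at most $1$. The heavy cells have expected total mass at most $1/2$. Thus the total mass satisfies $|\mathfrak m|\ge1$ always, and $|\mathfrak m|\le52$ with probability at least $0.99$.

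Under the alternative prior, each of the first $k-1$ cells is light with $\alpha=\beta=1/2$ with probability at least $1/4$. For $k_0$ large, there are at least $k/8$ such cells with probability at least $0.99$. In each of them, the density differs from the product of its marginals by $-\sigma_u\tau_vst/4$. Therefore, with probability at least $0.98$,
$$
\|\delta\|_1\ge\frac k8\cdot\frac{w_0}4\cdot\frac1{52}\ge8\varepsilon.
$$
On this event, Lemma 1 gives $d_{\rm TV}(P,\mathcal C)\ge\varepsilon$.

**Reduction to Poisson data.** Observe independent Poisson processes of triples and pairs, with intensities $\bar n\,\mathfrak m$ and $\bar m\,\mathfrak m_{XZ}$. By Chebyshev's inequality, they contain at least $n$ triples and $m$ pairs with probability at least $0.98$. On this event we can run the tester on random subsamples of these sizes. Hence the laws of the Poisson data under the two priors have total variation distance at least $1/3-0.06>1/4$.

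**Comparing one cell.** The first $k-1$ cells give i.i.d. data, and the last cell is uninformative. Consider a cell with $D$ observations, of which the first $N$ are labeled. For a cell of mass $w$, the likelihood is the product of the observation densities times
$$
\Pi(w):=e^{-(\bar n+\bar m)w}\,\frac{\bar n^N\bar m^{D-N}w^D}{N!\,(D-N)!}.
$$

For a light cell, averaging the product of densities over $\sigma,\tau$ gives
$$
\Gamma_{\alpha,\beta}=\sum_{I,J}\alpha^{|I|}\beta^{|J|}\;\mathbb E\Big[\prod_{i\in I}\sigma_{u_i}s_i\Big]\,\mathbb E\Big[\prod_{i\in J}\tau_{v_i}t_i\Big].
$$
The sum is over disjoint sets $I\subseteq[D]$ and $J\subseteq[N]$. Let $\ell_0,\ell_1$ be the likelihoods of the cell under the two priors. Then
$$
\ell_1-\ell_0=\frac{1-\varpi}2\,\Pi(w_0)\,\Delta,\qquad
\Delta:=\Gamma_{\frac12,\frac12}+\Gamma_{0,0}-\Gamma_{\frac12,0}-\Gamma_{0,\frac12}.
$$

All terms with $I=\emptyset$ or $J=\emptyset$ cancel in $\Delta$. A remaining term vanishes unless $I$ contains two equal $u$-indices and $J$ contains two equal $v$-indices. Hence $|\Delta|\le2^D\mathbf 1_{\mathcal E}$, where $\mathcal E$ is the event that $D\ge4$, $N\ge2$, two $u$-indices coincide, and two $v$-indices coincide.

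Let $\ell_{\rm h}$ be the likelihood of a heavy cell. On $\mathcal E$, keep only the contribution in which $u_*$ and $v_*$ equal such repeated indices. This gives
$$
\ell_{\rm h}\ge\Pi(1/\bar m)\cdot\frac{A^2\,2^{-D}}A\cdot\frac{B^2\,2^{-N}}B\ge\Pi(1/\bar m)\,AB\,4^{-D}.
$$
Since $n\le m$, we also have $\Pi(w_0)/\Pi(1/\bar m)\le e^2\kappa^D$. Using $8\kappa\le1$, and $D\ge4$ on $\mathcal E$, we conclude that
$$
|\ell_1-\ell_0|\le\vartheta\,\ell_{\rm h}\,\mathbf 1\{N\ge2\},\qquad \vartheta:=\frac{4(8\kappa)^4}{AB}.
$$

Now $\ell_0\ge\varpi\ell_{\rm h}$. In a heavy cell $N\sim\mathrm{Poi}(n/m)$, so $N\ge2$ has probability at most $n^2/(2m^2)$. Consequently,
$$
\chi^2(\ell_1\|\ell_0)\le\frac{\vartheta^2n^2}{2\varpi m^2}.
$$
The Kullback–Leibler divergence of the full data is at most $k$ times this quantity. It is therefore at most
$$
C\,\frac{(m\varepsilon/k)^8}{a^2b^2}\cdot\frac{n^2k^2}{m^2\min\{k,m\}}=\frac C{\Psi_2^2}.
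$$
Pinsker's inequality gives $\Psi_2\le C$. ∎

### C.7 Proof of Theorem 2

Proposition 1 proves part 2, and gives $\Psi_1\le C$ in part 1. Proposition 2 bounds $\Psi_2$ unless $k<k_0$ or $\kappa>1/8$.

If $k<k_0$, then $m\ge n$ and (11) give
$$
\Psi_2\le\frac{k_0^4\,ab}{n^4\varepsilon^4}\le k_0^4\Psi_1^2\le C.
$$

If $\kappa>1/8$, then $k/(m\varepsilon)\le C$. Since $\sqrt{a_mb_n}\le\max\{1,m/k\}$,
$$
\frac{\Psi_2}{\Psi_1}=\Big(\frac k{m\varepsilon}\Big)^2\frac{\sqrt{k\min\{k,m\}}}m\sqrt{a_mb_n}
\le\Big(\frac k{m\varepsilon}\Big)^2\max\Big\{1,\frac km\Big\}\le C.
$$
Thus $\Psi_2\le C$ in every case. ∎

### C.8 Proofs of the corollaries

For $L\ge1$, definition (3) gives
$$
L^{-4}\Psi(n,m)\le\Psi(Ln,Lm)\le L^{-1}\Psi(n,m). \tag{15}
$$
The same holds for $\Psi_1$ with $a_m=a$. By Theorems 1 and 2, it therefore suffices to solve $\Psi\le1$.

**Proof of Corollary 1.** By Section 2.1, we may take $m=n$. Define
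$$
\Psi_1^\circ:=\frac{ab\sqrt k}{\varepsilon^2n\sqrt{\min\{ab,\ bn/k,\ n^2/k^2\}}}.
$$
If $n\ge k$, then $\Psi_1=\Psi_1^\circ$, because $a\ge b$. If $n<k$, then
$$
\Psi_1\le\Psi_1^\circ=\frac{k^{3/2}ab}{\varepsilon^2n^2}\le\frac{k^3ab}{\varepsilon^4n^{7/2}}=\Psi_2.
$$
So $\Psi(n,n)=\max\{\Psi_1^\circ,\Psi_2\}$ in both cases.

The inequality $\Psi_1^\circ\le1$ says that $n$ is at least each of the last three terms of (2). The inequality $\Psi_2\le1$ says that $n^4\ge k^{7/2}ab/\varepsilon^4$ or $n^{7/2}\ge k^3ab/\varepsilon^4$. Equivalently, $n$ is at least the first term of (2). ∎

**Proof of Corollary 2.** A model-X tester can simulate arbitrarily many auxiliary pairs. The relevant condition is therefore $\Psi_1\le1$ with $a_m=a$, that is,
$$
\min\big\{n\sqrt b,\ \max\{n,\ n^{3/2}/\sqrt k\}\big\}=n\sqrt{b_n}\ge b\sqrt{ka}/\varepsilon^2.
$$
Equality holds exactly at $n=n_*$, which proves the first claim.

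At $n=n_*$,
$$
\Psi_1=\sqrt{\frac a{a_m}},\qquad
\Psi_2=\Big(\frac km\Big)^3\sqrt{\frac{\min\{k,m\}}k}\cdot\frac{\sqrt{a\,b_{n_*}}}{\varepsilon^2}.
$$
Both are at most $1$ when $m\ge m_*$. Together with (15), this proves sufficiency.

Conversely, suppose that a tester exists with $n=O(n_*)$. Part 2 of Theorem 2 gives $m\ge n=\Omega(n_*)$. Part 1 shows that the two displayed quantities are at most some constant $L\ge1$. The bound on $\Psi_2$ first gives $m\ge k/L$, and then
$$
m\ge L^{-1/2}\,k\,(a\,b_{n_*})^{1/6}\varepsilon^{-2/3}.
$$
The bound on $\Psi_1$ gives $a/L^2\le a_m\le Lm/k$. Hence $m\ge m_*/L^3$. ∎

**Proof of Corollary 3.** For $a=b=2$, we have $a_m,b_n\in[1,2]$, so $\Psi_1\asymp\sqrt k/(\varepsilon^2n)$. The claim follows from (3) and Theorems 1 and 2. ∎
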